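\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cls}{\{\mathcal{G}\}_{[\alpha,\beta]}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Consensus by Graph Filtering under Bounded Clock Offsets: Lower Bound and Nearly Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-varying gains accelerate memoryless consensus when all agents read the gain sequence at the same index. This paper asks how much acceleration is possible when rounds are synchronous but the counters, held by the agents or by the links, have unknown constant offsets in $\{0,\dots,d\}$, $d\ge1$. The network is a fixed weighted undirected graph, known only through an interval $[\alpha,\beta]$ containing its nonzero Laplacian eigenvalues, with $\kappa=\beta/\alpha\ge8$. For the worst-case time needed to reduce the disagreement by a factor $e^{-\ell}$, $\ell\ge1$, we prove the following. 1) Every nonnegative gain sequence needs $\Omega(\min\{\kappa\ell,\sqrt{\kappa\ell(\ell+d)}\})$ rounds. 2) In exact arithmetic, an explicit positive periodic sequence attains this bound up to a factor $O(\sqrt{\log\kappa})$. 3) For agent counters and $\kappa\ge10^4$, the worst-case error of the Chebyshev sequence grows exponentially, in every ordering of its gains, unless its period is one or $\Omega(d\sqrt\kappa\log\kappa)$. With link counters the average is preserved and disagreement is Euclidean. With agent counters the average may drift, and disagreement is measured by the Laplacian quadratic form.
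\end{abstract}

\section{Introduction}

The speed of distributed averaging is governed by the ratio $\kappa$ between the largest and the smallest nonzero Laplacian eigenvalue. With the best constant gain, a reduction of the error by $e^{-\ell}$ takes order $\kappa\ell$ rounds \cite{XB}. Yi, Chai and Zhang \cite{YCZ} described a time-varying gain sequence as a graph filter and solved the worst-case design problem for graphs whose nonzero spectrum lies in a known interval. Their optimal gains are reciprocals of Chebyshev nodes, as in Young's form of the Richardson iteration \cite{Young}. They need only order $\sqrt\kappa\,\ell$ rounds and no memory. Acceleration by Chebyshev recurrences was studied in \cite{Mon,Sca}. A time-invariant protocol with one stored state has the same optimal worst-case asymptotic rate \cite{YCZmem}.

The sensitivity of such methods has also been examined. Lebedev and Finogenov \cite{LF} reordered the Chebyshev gains to control round-off. Agarwal et al. \cite{AGZ} extended that analysis to additive noise, and studied gains designed for an interval that omits the bottom of the spectrum. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT} analyzed the response of Chebyshev methods to a drifting matrix. Dvinskikh et al. \cite{Dvi} obtained accelerated consensus on slowly varying networks, while Kovalev et al. \cite{Kov} showed that the complexity of decentralized optimization is linear in $\kappa$ when the network varies arbitrarily.

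These works use a common iteration counter. The design in \cite{YCZ} depends on it heavily, because the counter takes the place of memory. If two agents read the sequence at different indices, the update matrices need not commute, and the closed loop is no longer a filter of the Laplacian. Small gains tolerate much more general asynchrony \cite{TBA}, but acceleration requires large gains. For instance, a $3$-periodic design of \cite{YCZ} has worst-case factor $0.77$ per period. With an offset of one round, it multiplies the disagreement of a two-agent network by $18$ per period (Section VI).

In this paper we determine, up to a factor $O(\sqrt{\log\kappa})$, the best worst-case performance of this protocol when the counters have constant offsets of at most $d$ rounds. Let $\kappa\ge8$, $d\ge1$ and $\ell\ge1$. The results are as follows.

1) Every nonnegative gain sequence needs at least a constant times
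\[
\min\big\{\kappa\ell,\ \sqrt{\kappa\ell(\ell+d)}\big\}
\]
rounds to guarantee the reduction $e^{-\ell}$ (Theorem \ref{th:low}).

2) An explicit positive periodic sequence achieves the same expression, up to a constant, with $d$ replaced by $d\log(e+\kappa\ell/(\ell+d))$ (Theorems \ref{th:design} and \ref{th:main}). Thus the synchronous order $\sqrt\kappa\,\ell$ is kept when $d=O(\ell/\log\kappa)$ and is lost when $d/\ell\to\infty$ and $\kappa\to\infty$. A speed-up over the constant gain by an unbounded factor is possible exactly when $\kappa\to\infty$ and $d=o(\kappa\ell)$.

3) Reordering the optimal sequence of \cite{YCZ} does not give such a design. For agent counters and $\kappa\ge10^4$, every ordering with period $2\le M<\frac d3\sqrt\kappa\log\frac\kappa4$ has exponentially growing worst-case error (Theorem \ref{th:cheb}). The sequence in 2) contracts by $1/e$ within $O(\sqrt{d\kappa\log\kappa})$ rounds.

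Results 1) and 2) hold both for agent counters and for link counters, with the error measures given in Section II. As in \cite{YCZ}, the arithmetic is exact.

Section II states the model and the classical facts we use. Section III proves the lower bound, and Section IV treats the Chebyshev sequence. Section V gives the design and its analysis. Examples and concluding remarks are in Sections VI and VII.

\section{Preliminaries}

\subsection{Networks with Clock Offsets}

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ vertices with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\cL$. Following \cite{YCZ}, $\cls$ denotes the set of all such graphs, of any size, whose nonzero Laplacian eigenvalues lie in $[\alpha,\beta]$, where $0<\alpha<\beta$. Put
\[
\kappa=\frac\beta\alpha,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and logarithms are natural.

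A \emph{control sequence} is a sequence of gains $\varepsilon(k)\ge0$, $k=0,1,\dots$. We consider two ways in which offsets can enter.

\emph{Agent clocks.} Agent $i$ has an offset $\theta_i\in\{0,\dots,d\}$ and updates
\begin{equation}\label{agent}
x_i(k+1)=x_i(k)+\varepsilon(k+\theta_i)\sum_j a_{ij}\big(x_j(k)-x_i(k)\big).
\end{equation}
The average need not be preserved. The disagreement is $D(x)=(x^\top\cL x)^{1/2}$.

\emph{Link clocks.} Each link has an offset $\theta_{ij}=\theta_{ji}\in\{0,\dots,d\}$, and
\begin{equation}\label{link}
x_i(k+1)=x_i(k)+\sum_j\varepsilon(k+\theta_{ij})\,a_{ij}\big(x_j(k)-x_i(k)\big).
\end{equation}
The average $\bar x$ is preserved. The disagreement is $D(x)=\|x-\bar x\vec1\|$.

\begin{definition}
In either model, the worst-case ratio over $T$ rounds is
\[
\gamma_{T,d}(\varepsilon)=\sup\frac{D(x(T))}{D(x(0))}.
\]
The supremum runs over $\mathcal G\in\cls$, all offsets in $\{0,\dots,d\}$, and all $x(0)$ with $D(x(0))\ne0$. The \emph{optimal consensus time} $T^*(d,\ell)$ is the least $T$ for which some control sequence satisfies $\gamma_{T,d}(\varepsilon)\le e^{-\ell}$.
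\end{definition}

The sequence may therefore depend on $\alpha,\beta,d,\ell$, but not on the graph or on the offsets. For $d=0$ both models reduce to that of \cite{YCZ}, and
\begin{equation}\label{sync}
\gamma_{T,0}(\varepsilon)=\max_{\lambda\in[\alpha,\beta]}|h(\lambda,T)|,\qquad
h(\lambda,T)=\prod_{k=0}^{T-1}(1-\varepsilon(k)\lambda).
\end{equation}
Here every $\lambda$ is realized by a weighted graph on two vertices. For general $d$ the two models have a common form.

\begin{lemma}\label{lem:form}
In either model there are real symmetric operators $H_0,\dots,H_d$ on $\vec1^\perp$ with
\begin{equation}\label{split}
H_\theta\succeq0,\qquad \alpha I\preceq\sum_{\theta=0}^dH_\theta\preceq\beta I,
\end{equation}
and vectors $z(k)\in\vec1^\perp$ with $\|z(k)\|=D(x(k))$, such that
\[
z(k+1)=\Big(I-\sum_\theta\varepsilon(k+\theta)H_\theta\Big)z(k).
\]
Moreover, (\ref{split}) implies that
\begin{equation}\label{cs}
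\Big\|\sum_\theta c_\theta H_\theta\Big\|\le\beta\max_\theta|c_\theta|\qquad\text{for all }c_\theta\in\mathbb C.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For (\ref{agent}), take $z=\cL^{1/2}x$ and $H_\theta=\cL^{1/2}P_\theta\cL^{1/2}$, where $P_\theta$ is the coordinate projection onto the agents with offset $\theta$. For (\ref{link}), take $z=x-\bar x\vec1$ and let $H_\theta$ be the Laplacian of the links with offset $\theta$. In both cases $\sum_\theta H_\theta=\cL$. Finally, the Cauchy--Schwarz inequality gives
\[
\sum_\theta|v^*H_\theta u|\le\sum_\theta(v^*H_\theta v)^{1/2}(u^*H_\theta u)^{1/2}\le\beta\|u\|\|v\|,
\]
which proves (\ref{cs}).
\end{IEEEproof}

\subsection{Polynomials and Matrix Factorization}

\begin{lemma}\label{lem:poly}
(i) \cite{YCZ,Young} A real polynomial $h$ of degree at most $T$ with $h(0)=1$ satisfies $\max_{[\alpha,\beta]}|h|\ge2/(q^T+q^{-T})\ge q^T$.

(ii) (Bernstein's lemma \cite{Ran}) If a complex polynomial $\varphi$ of degree at most $n$ satisfies $|\varphi|\le1$ on $[-1,1]$, then $|\varphi(\ii\delta)|\le(\delta+\sqrt{1+\delta^2})^n\le e^{n\delta}$ for $\delta>0$.
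\end{lemma}

Part (ii) extends to the norm of a matrix polynomial by pairing it with unit vectors. The next lemma is the canonical Wiener--Hopf factorization, transferred from the circle to the line by the Cayley transform.

\begin{lemma}\cite{GK,CG}\label{lem:WH}
Let $G$ be a square matrix function that is H\"older continuous on the circle $\mathbb R\cup\{\infty\}$, with $G+G^*\succ0$ at every point. Then $G=G_+G_-$, where $G_+$ and $G_+^{-1}$ are holomorphic in the upper half-plane and continuous on its closure, including $\infty$, and $G_-$ and $G_-^{-1}$ have the same properties in the lower half-plane.
\end{lemma}

\section{Lower Bound for All Nonnegative Control Sequences}

In this section we show that fast consensus requires at least one large gain, and that offsets allow this one gain to act in many successive rounds. To isolate the effect, we first extend a worst-case guarantee from Laplacians to nonsymmetric test matrices.

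Fix $\varepsilon$ and $T$. For an $n\times n$ complex matrix $S$ and offsets $\theta_i\in\{0,\dots,d\}$ attached to its rows, define
\[
\Phi(S)=(I-E(T-1)S)\cdots(I-E(0)S),\qquad E(k)=\operatorname{diag}\{\varepsilon(k+\theta_i)\}.
\]
In Lemmas \ref{lem:real} and \ref{lem:complex}, $\gamma_{T,d}$ refers to agent clocks.

\begin{lemma}\label{lem:real}
Let $S$ be Hermitian and tridiagonal, with all its Gershgorin intervals contained in $[\alpha,\beta]$. Then
\[
\|\Phi(S)\|\le\big(\|S\|\|S^{-1}\|\big)^{1/2}\gamma_{T,d}(\varepsilon).
\]
\end{lemma}

\begin{IEEEproof}
A diagonal unitary similarity, which leaves $E(k)$ unchanged, makes the off-diagonal entries of $S$ real and nonpositive. Then $S=\cL_0+\operatorname{diag}\{s_i\}$, where $\cL_0$ is the Laplacian of a path with nonnegative weights and $s_i\ge\alpha$.

Take two copies of this path. Join the two copies of vertex $i$ with weight $(s_i-\alpha)/2$, and then add the weight $\alpha/(2n)$ to every pair of vertices. The resulting Laplacian acts as $S$ on vectors $(u,-u)$, and as $\cL_0+\alpha I$ on vectors $(u,u)$ with $u\perp\vec1$. Since $\alpha I\preceq\cL_0+\alpha I\preceq S\preceq\beta I$, the graph belongs to $\cls$.

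Give both copies of vertex $i$ the offset $\theta_i$. The initial state $(u,-u)$ then evolves to $(\Phi(S)u,-\Phi(S)u)$, and $D(u,-u)^2=2u^\top Su$. Hence $\|S^{1/2}\Phi(S)S^{-1/2}\|\le\gamma_{T,d}(\varepsilon)$.
\end{IEEEproof}

\begin{lemma}\label{lem:complex}
Assume that $\gamma_{T,d}(\varepsilon)\le1/e$ and $\alpha/2\le\omega\le\beta/12$. If $Z$ is a complex tridiagonal matrix whose absolute row sums and column sums are at most $\omega$, then
\[
\|\Phi(Z)\|\le\exp\big(7T\sqrt{\omega/\beta}\big).
\]
\end{lemma}

\begin{IEEEproof}
Write $Z=Z_1+\ii Z_2$ with $Z_1,Z_2$ Hermitian. Both are tridiagonal and have absolute row sums at most $\omega$. Put $\delta=\sqrt{12\omega/\beta}$ and
\[
S(u)=\lambda(u)I+Z_1+\frac u\delta Z_2,\qquad
\lambda(u)=4\omega\Big(1+\frac{u^2}{\delta^2}\Big)=4\omega+\frac{\beta u^2}{3}.
\]
For $u\in[-1,1]$ we have $\omega(1+|u|/\delta)\le\lambda(u)/2$. So the Gershgorin intervals of $S(u)$ lie in $[\lambda(u)/2,3\lambda(u)/2]\subseteq[\alpha,\beta]$, and Lemma \ref{lem:real} gives $\|\Phi(S(u))\|\le\sqrt3/e<1$.

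The matrix $\Phi(S(u))$ is a polynomial in $u$ of degree at most $2T$, and $S(\ii\delta)=Z$. Lemma \ref{lem:poly}(ii) gives $\|\Phi(Z)\|\le e^{2T\delta}$. The claim follows from $2\sqrt{12}<7$.
\end{IEEEproof}

\begin{lemma}\label{lem:scalar}
Let $\kappa\ge4$, $\ell\ge1$ and $\gamma_{T,0}(\varepsilon)\le e^{-\ell}$. Then

(i) $T\ge\ell\sqrt\kappa/4$.

(ii) For $0<g\le1/\alpha$, at most $12T/\sqrt{g\beta}$ of the gains $\varepsilon(0),\dots,\varepsilon(T-1)$ are at least $g$.

(iii) One of these gains is at least
\[
g_0:=\frac1\beta\Big(\frac{\kappa\ell}{48T}\Big)^2,\qquad\text{and}\qquad g_0\le\frac1{144\alpha}.
\]
\end{lemma}

\begin{IEEEproof}
(i) This follows from (\ref{sync}), Lemma \ref{lem:poly}(i) and $\log(1/q)\le2/(\sqrt\kappa-1)\le4/\sqrt\kappa$.

(ii) Put $\omega=e/g\ge\alpha$. If $\omega>\beta/12$, the stated bound exceeds $T$. Otherwise, Lemma \ref{lem:complex} with $n=1$ and $d=0$ gives $|h(\lambda,T)|\le\exp(7T\sqrt{\omega/\beta})$ for complex $|\lambda|\le\omega$. Since $h(0,T)=1$, Jensen's formula shows that $h$ has at most $7T\sqrt{\omega/\beta}\le12T/\sqrt{g\beta}$ zeros in $|\lambda|\le\omega/e=1/g$.

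(iii) The bound on $g_0$ follows from (i). Let $\bar g$ be the largest of the $T$ gains. If $\bar g>1/(2\alpha)$, there is nothing more to prove. Otherwise $e^{-\ell}\ge h(\alpha,T)\ge\exp(-2\alpha\sum_k\varepsilon(k))$. By (ii),
\[
\ell\le2\alpha\sum_{k=0}^{T-1}\varepsilon(k)\le2\alpha\int_0^{\bar g}\frac{12T}{\sqrt{g\beta}}\,dg=48\alpha T\sqrt{\bar g/\beta},
\]
which says that $\bar g\ge g_0$.
\end{IEEEproof}

\begin{theorem}\label{th:low}
Let $\kappa\ge8$, $d\ge1$ and $\ell\ge1$. For agent clocks and for link clocks, every control sequence with $\gamma_{T,d}(\varepsilon)\le e^{-\ell}$ satisfies
\[
T\ge\frac1{6000}\min\Big\{\kappa\ell,\ \sqrt{\kappa\ell(\ell+d)}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
We prove in each model that
\begin{equation}\label{goal}
\min\{d,T\}\le\frac{6000\,T^2}{\kappa\ell}.
\end{equation}

\emph{Agent clocks.} Let $m=\lfloor d/2\rfloor$. Giving all agents the offset $m$ shows that Lemma \ref{lem:scalar} applies to the sequence $\varepsilon(\cdot+m)$. Hence $\varepsilon(k_0+m)\ge g_0$ for some $k_0\in[0,T-1]$. The set $[k_0-m,k_0+m]\cap[0,T-1]$ contains $n:=\min\{m+1,T\}$ integers $k_1<\dots<k_n$.

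Put $\omega=e/g_0\ge\alpha$. Let $Z$ have rows and columns indexed by $0,\dots,n$, with $Z_{j,j-1}=-\omega$ for $1\le j\le n$ and all other entries zero. Choose $\theta_0=0$ and
\[
\theta_j=k_0+m-k_j\in\{0,\dots,d\},\qquad j=1,\dots,n.
\]
Each factor $I-E(k)Z$ is entrywise nonnegative and has unit diagonal. Keeping only the term that moves from $j-1$ to $j$ in round $k_j$, we get
\[
\Phi(Z)_{n,0}\ge\prod_{j=1}^n\omega\,\varepsilon(k_j+\theta_j)=\big(\omega\,\varepsilon(k_0+m)\big)^n\ge e^n.
\]
If $\omega\le\beta/12$, Lemma \ref{lem:complex} yields $n\le12T/\sqrt{g_0\beta}$. If $\omega>\beta/12$, the same inequality holds because its right side exceeds $T$. Thus $n\le576T^2/(\kappa\ell)$, and (\ref{goal}) follows from $\min\{d,T\}\le2n$.

\emph{Link clocks.} Take a set $\Theta\subseteq\{0,\dots,d\}$ of $n$ offsets and a number $\lambda\in[2\alpha,\beta]$. The complete bipartite graph with $n$ vertices on each side and weights $\lambda/(2n)$ has its nonzero eigenvalues in $\{\lambda/2,\lambda\}$, so it belongs to $\cls$. Split its links into $n$ perfect matchings, one for each offset in $\Theta$. The state that equals $1$ on one side and $-1$ on the other is multiplied in round $k$ by
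\[
1-\lambda\varepsilon_\Theta(k),\qquad \varepsilon_\Theta(k)=\frac1n\sum_{\theta\in\Theta}\varepsilon(k+\theta).
\]
By (\ref{sync}), Lemma \ref{lem:scalar} therefore applies to $\varepsilon_\Theta$ on the interval $[2\alpha,\beta]$. There $g_0$ becomes $g_1=(\kappa\ell/(96T))^2/\beta\le1/(288\alpha)$.

Let $m=\lfloor d/3\rfloor$, $\Theta=\{m,\dots,2m\}$ and $\Theta'=\{0,\dots,3m\}$. By part (iii), $\varepsilon_\Theta(k_0)\ge g_1$ for some $k_0\in[0,T-1]$. Since the gains are nonnegative, $\varepsilon_{\Theta'}(k)\ge g_1/3$ for all $k\in[0,T-1]$ with $|k-k_0|\le m$. Part (ii), applied to $\varepsilon_{\Theta'}$, gives
\[
\min\{m+1,T\}\le12T\sqrt{3/(g_1\beta)}\le\frac{2000\,T^2}{\kappa\ell}.
\]
This implies (\ref{goal}).

If $d\ge T$, then (\ref{goal}) reads $T\ge\kappa\ell/6000$. If $d<T$, then (\ref{goal}) and Lemma \ref{lem:scalar}(i) give $\kappa\ell(d+\ell)\le6016\,T^2$. The theorem follows in both cases.
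\end{IEEEproof}

\begin{remark}
Lower bounds on path graphs usually rest on the time that information needs to cross the path \cite{Sca}. Here the path serves as an amplifier. The obstruction is specific to memoryless protocols: the time-invariant protocol of \cite{YCZmem} reads no counter, so offsets have no effect on it.
\end{remark}

\section{The Chebyshev Sequence under Clock Offsets}

The optimal $M$-periodic sequence of \cite{YCZ} uses each of the gains $1/r_1,\dots,1/r_M$ once per period, where
\begin{equation}\label{nodes}
r_i=\frac{\beta+\alpha}2+\frac{\beta-\alpha}2\cos\frac{(2i-1)\pi}{2M}.
\end{equation}
For $d=0$ the order of the gains is irrelevant. We now show that for $d\ge1$ no order works unless the period is long.

\begin{theorem}\label{th:cheb}
Consider agent clocks.

(i) Every $M$-periodic control sequence satisfies $\gamma_{jM,d}(\varepsilon)\ge\Pi^j/\sqrt\kappa$ for $j\ge1$, where
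\[
\Pi=\prod_{k=0}^{M-1}\frac{\beta-\alpha}4\,\hat\varepsilon(k),\qquad\hat\varepsilon(k)=\max_{0\le\theta\le d}\varepsilon(k+\theta).
\]

(ii) Let $\kappa\ge10^4$, $d\ge1$ and $2\le M<\frac d3\sqrt\kappa\log\frac\kappa4$. If one period of $\varepsilon$ is any permutation of the gains $1/r_i$ in (\ref{nodes}), then $\Pi>1$.
\end{theorem}

\begin{IEEEproof}
(i) Let $T=jM$. Let $S$ be the tridiagonal matrix indexed by $0,\dots,T$, with diagonal entries $(\alpha+\beta)/2$ and adjacent entries $-(\beta-\alpha)/4$. Choose $\theta_{k+1}$ so that $\varepsilon(k+\theta_{k+1})=\hat\varepsilon(k)$. Only one walk leads from $0$ to $T$ in $T$ steps, so $\Phi(S)_{T,0}=\Pi^j$. Now apply Lemma \ref{lem:real}.

(ii) The Chebyshev polynomial of degree $M$ for $[\alpha,\beta]$ has leading coefficient $\frac12(4/(\beta-\alpha))^M$, and its modulus at zero is $(q^M+q^{-M})/2$. Therefore
\begin{equation}\label{lead}
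\prod_{k=0}^{M-1}\frac{\beta-\alpha}4\,\varepsilon(k)=\frac1{q^M+q^{-M}}\ge\frac{q^M}2.
\end{equation}

Let $m=\min\{d,\lfloor M/2\rfloor\}\ge1$, and sort the gains as $\varepsilon_{(1)}\ge\dots\ge\varepsilon_{(M)}$. For a nonempty $U\subseteq\mathbb Z_M$, the set $U-\{0,\dots,m\}$ has at least $\min\{M,|U|+m\}$ elements. Taking for $U$ the positions of the largest gains shows that the $i$th largest value of $\hat\varepsilon$ in a period is at least $\varepsilon_{(\max\{1,i-m\})}$. Also, the $m$ smallest gains are at most $2/(\alpha+\beta)$. Together with (\ref{lead}), this gives
\[
\Pi\ge\frac{R^mq^M}2,\qquad R=\frac{\alpha+\beta}2\,\varepsilon_{(1)}.
\]
The smallest node is $\alpha+(\beta-\alpha)\sin^2\frac\pi{4M}$, so
\[
R\ge\frac1{2/\kappa+2\sin^2\frac\pi{4M}}\ge\max\Big\{3,\ \frac{\min\{\kappa,M^2\}}4\Big\}.
\]

Note that $\log(1/q)\le2.03/\sqrt\kappa$. If $M\le\sqrt\kappa/10$, then $\Pi\ge1.5e^{-0.203}>1$. If $\sqrt\kappa/10<M\le\sqrt\kappa$, then $R\ge25$ and $\Pi\ge12.5e^{-2.03}>1$. If $M>\sqrt\kappa$, then
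\[
\log\Pi\ge m\log\frac\kappa4-\frac{3M}{\sqrt\kappa}.
\]
When $m=d$, this is positive by hypothesis. When $m=\lfloor M/2\rfloor\ge M/3$, it is positive because $\kappa\ge10^4$.
\end{IEEEproof}

\section{Explicit Design with Nearly Optimal Consensus Time}

In this section we construct a sequence that nearly attains Theorem \ref{th:low}. It differs from (\ref{nodes}) in two main respects. First, its nodes are swept down and then up along one analytic curve, so that the gain has no jump near its maximum. Second, its smallest node is chosen from $d$ and $\ell$, and may lie far above $\alpha$. Raising the smallest node is the device used in \cite{AGZ} to trade speed for noise tolerance.

Choose integers $W$ and $K$ with $1\le d\le W$ and $K\ge8W$. Define, for complex $t$,
\begin{equation}\label{curve}
r(t)=r_0+4\beta\sin^2\frac{\pi t}{2K},\qquad r_0=\frac{256\beta W^2}{K^2},\qquad f(t)=\frac1{r(t)}.
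\end{equation}
The control sequence has period $M=2K+2d+1$ and is given by
\begin{equation}\label{design}
\varepsilon(k+jM)=f(k-K-d),\qquad k=0,\dots,M-1,\quad j=0,1,\dots.
\end{equation}
Its performance will be bounded by
\begin{equation}\label{Gamma}
\Gamma=\exp\Big(-\frac{K^2}{192\,\kappa W}\Big)+2\Big(\frac KW\Big)^{4(d+1)}e^{-2W/5}.
\end{equation}

Fix real symmetric matrices $H_\theta$ satisfying (\ref{split}), and put
\[
A(t)=I-\sum_{\theta=0}^df(t+\theta)H_\theta.
\]
The matrices $A(k)$ may be large and need not commute, so we do not estimate their product factor by factor. We interpolate it by a solution of $p(t)=A(t)p(t+1)$ in complex time. Solving a difference equation on a strip through a Riemann--Hilbert problem is a technique from the analytic theory of such equations; see Krichever \cite{Kri}. The estimates in Lemmas \ref{lem:bounded} and \ref{lem:decay} come from the positivity of the $H_\theta$.

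We will use the identities
\begin{equation}\label{reim}
\begin{split}
\Re r(x+\ii y)&=r_0+2\beta\Big(1-\cos\frac{\pi x}K\cosh\frac{\pi y}K\Big),\\
\Im r(x+\ii y)&=2\beta\sin\frac{\pi x}K\sinh\frac{\pi y}K.
\end{split}
\end{equation}
They show that all zeros of $r$ have real part in $2K\mathbb Z$. In particular, $A$ has no pole in $\frac12\le\Re t\le K+\frac12$. Also, $f$ and $f'$ are $O(e^{-\pi|y|/K})$ as $|y|\to\infty$, uniformly in $x$.

\begin{lemma}\label{lem:exist}
For every real unit vector $v$ there is a vector function $p$, meromorphic in $\Re t<K+\frac32$, with the following properties.

(i) $p(t)=A(t)p(t+1)$ for $\Re t\le K+\frac12$, $p(K+1)=v$, and $p(\bar t)=\overline{p(t)}$.

(ii) On the strip $\frac12\le\Re t\le K+\frac32$, the function $p$ is continuous, is holomorphic in the interior, and tends uniformly to a vector $p_\infty$ as $\Im t\to+\infty$.
\end{lemma}

\begin{IEEEproof}
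On the line $\Re t=K+\frac12$ we have $\Re(t+\theta)\in[K,3K/2]$, so $\Re r(t+\theta)\ge2\beta$ by (\ref{reim}). Hence $\|A(t)-I\|\le\frac12$ on this line, by (\ref{cs}).

The map $\xi(t)=e^{2\pi\ii(t-K-1/2)}$ sends the strip $K+\frac12<\Re t<K+\frac32$ onto $\mathbb C\setminus[0,\infty)$. The left and right edges go to the upper and lower sides of the cut, and $\xi(K+1)=-1$. Define
\[
G(e^{-2\pi y})=A(K+\tfrac12+\ii y),\qquad G(\xi)=I\ \text{ for }\xi\le0\text{ and }\xi=\infty.
\]
For $\xi>0$, both $G(\xi)-I$ and $\xi G'(\xi)$ are $O(\min\{\xi,1/\xi\}^{1/(2K)})$. Thus $G$ is H\"older continuous on $\mathbb R\cup\{\infty\}$, and $G+G^*\succeq I$. Lemma \ref{lem:WH} gives $G=G_+G_-$.

Let $V=G_+$ in the upper half-plane and $V=G_-^{-1}$ in the lower half-plane. These functions agree on the negative axis, at $0$ and at $\infty$. So $V$ is holomorphic and invertible off the cut, and has limits at $0$ and $\infty$. On the cut, its upper value equals $G$ times its lower value. Therefore
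\[
p(t)=V(\xi(t))V(-1)^{-1}v
\]
satisfies $p(K+1)=v$, and $p(t)=A(t)p(t+1)$ on the line $\Re t=K+\frac12$. The function $\overline{p(\bar t)}$ has the same properties, because $A(\bar t)=\overline{A(t)}$. We replace $p$ by the mean of the two.

Finally, extend $p$ to the left by the recursion. The extension is holomorphic across $\Re t=K+\frac12$ by Morera's theorem. Property (ii) holds because $A$ has no pole in $\frac12\le\Re t\le K+\frac12$ and tends to $I$ as $|\Im t|\to\infty$.
\end{IEEEproof}

For real $\sigma\le K+1$, define the scalar function
\[
F_\sigma(s)=p(\sigma-s)^\top p(\sigma+s),\qquad|\Re s|\le\tfrac12.
\]
It is even, and $F_\sigma(\bar s)=\overline{F_\sigma(s)}$. Away from the poles, Lemma \ref{lem:exist}(i) gives
\begin{align}
F_\sigma(\ii y)&=\|p(\sigma+\ii y)\|^2,\label{mid}\\
F_\sigma(-\tfrac12+\ii y)&=\overline{F_\sigma(\tfrac12+\ii y)}=u^*A(\sigma-\tfrac12+\ii y)u,\qquad u=p(\sigma+\tfrac12+\ii y).\label{edge}
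\end{align}
Thus the norm of $p$ on the middle line of a strip is tied to the numerical range of $A$ on its edge. The next lemma uses the imaginary part of (\ref{edge}), and the one after it uses the real part.

\begin{lemma}\label{lem:bounded}
$\|p(t)\|\le1$ whenever $1\le\Re t\le K-d$.
\end{lemma}

\begin{IEEEproof}
Let $1\le\sigma\le K+1$. By Lemma \ref{lem:exist}, $F_\sigma$ is continuous on $|\Re s|\le\frac12$, is holomorphic inside, and tends to $\|p_\infty\|^2$ as $\Im s\to\pm\infty$. Put $J_\sigma(y)=\Im F_\sigma(-\frac12+\ii y)$, which is an odd function of $y$.

For real $\eta$, integrate $F_\sigma(s)\,\pi\cot\pi(s-\ii\eta)$ around the rectangle $|\Re s|\le\frac12$, $|\Im s|\le Y$, and let $Y\to\infty$. The only pole is at $s=\ii\eta$. The cotangent equals $-\ii\tanh\pi(y-\eta)$ on both vertical sides, and tends to $\mp\ii$ as $\Im s\to\pm\infty$. The residue theorem and (\ref{mid}) give
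\begin{equation}\label{identity}
\|p(\sigma+\ii\eta)\|^2=\|p_\infty\|^2-\lim_{Y\to\infty}\int_0^YJ_\sigma(y)\big[\tanh\pi(y-\eta)+\tanh\pi(y+\eta)\big]dy.
\end{equation}
The bracket is nonnegative for $y\ge0$. By (\ref{edge}),
\[
J_\sigma(y)=\sum_{\theta=0}^d\frac{\Im r(t_\theta)}{|r(t_\theta)|^2}\,u^*H_\theta u,\qquad t_\theta=\sigma-\tfrac12+\theta+\ii y.
\]

If $\sigma=K+1$, all $\Re t_\theta$ lie in $(K,2K)$, so $J_\sigma(y)\le0$ for $y\ge0$ by (\ref{reim}). Then (\ref{identity}) with $\eta=0$ gives $\|p_\infty\|\le\|v\|=1$.

If $1\le\sigma\le K-d$, all $\Re t_\theta$ lie in $(0,K)$, so $J_\sigma(y)\ge0$ for $y\ge0$. Then (\ref{identity}) gives $\|p(\sigma+\ii\eta)\|\le\|p_\infty\|\le1$.
\end{IEEEproof}

Lemma \ref{lem:bounded} covers the rounds in which every counter has passed the largest gain. It remains to obtain a strict contraction, and to cross the rounds in which some counters have passed that gain and others have not.

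\begin{lemma}\label{lem:decay}
For every integer $\sigma$ with $1-d\le\sigma\le0$,
\[
\|A(\sigma)A(\sigma+1)\cdots A(K)\|^2\le\Gamma.
\]
\end{lemma}

\begin{IEEEproof}
Since $K\ge8W$, for $|t|\le3W$ we have
\[
\Big|\sin\frac{\pi t}{2K}\Big|\le\sinh\frac{3\pi W}{2K}\le\frac{5W}K.
\]
Hence $|r(t)-r_0|\le r_0/2$, which implies $\Re f(t)\ge2/(3r_0)$ and $|f(t)|\le2/r_0$.

Let $Q$ be the rectangle $\frac12-d\le\Re t\le W$, $|\Im t|\le W$. For $t\in Q$ and $0\le\theta\le d$ we have $|t+\theta|\le3W$. Therefore $A$ is holomorphic on $Q$, and there
\begin{equation}\label{local}
\frac{A+A^*}2\preceq\mu I,\quad\mu:=e^{-2\alpha/(3r_0)},\qquad
\|A\|\le1+\frac{2\beta}{r_0}\le\Big(\frac KW\Big)^2.
\end{equation}
Any point of $Q$ reaches the strip of Lemma \ref{lem:bounded} after at most $d+1$ unit steps to the right. So $p$ is holomorphic on $Q$, and
\begin{equation}\label{crude}
\|p(t)\|^2\le B:=(K/W)^{4(d+1)},\qquad t\in Q.
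\end{equation}

Put $c=1/\cos\frac12$ and $\sigma_j=W-j/2$. We claim that, for $0\le j\le2(W+d-1)$,
\begin{equation}\label{induct}
\|p(\sigma_j+\ii y)\|^2\le\mu^j+Bc^j\,\frac{\cosh y}{\cosh W},\qquad|y|\le W.
\end{equation}
The case $j=0$ follows from Lemma \ref{lem:bounded}. Suppose that (\ref{induct}) holds for some $j<2(W+d-1)$. On the rectangle $|x|\le\frac12$, $|y|\le W$, compare the harmonic functions
\[
\Re F_{\sigma_{j+1}}(x+\ii y)\qquad\text{and}\qquad
U(x,y)=\mu^{j+1}+Bc^{j+1}\,\frac{\cos x\cosh y}{\cosh W}.
\]
On the vertical sides, (\ref{edge}), (\ref{local}) and (\ref{induct}) give
\[
\Re F_{\sigma_{j+1}}\le\mu\|p(\sigma_j+\ii y)\|^2\le U.
\]
On the horizontal sides, (\ref{crude}) gives $|F_{\sigma_{j+1}}|\le B\le U$. By the maximum principle, $\Re F_{\sigma_{j+1}}\le U$ on the whole rectangle. Setting $x=0$ and using (\ref{mid}) proves (\ref{induct}) for $j+1$.

Now take $y=0$ and $j=2(W-\sigma)$, so that $2W\le j\le4W$. We have $\mu^{2W}=\exp(-K^2/(192\kappa W))$, $c^4<e^{3/5}$ and $\cosh W\ge e^W/2$. Thus $\|p(\sigma)\|^2\le\Gamma$. Since $p(\sigma)=A(\sigma)\cdots A(K)v$ and the real unit vector $v$ is arbitrary, the lemma follows.
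\end{IEEEproof}

\begin{theorem}\label{th:design}
Let $d,W,K$ be integers with $1\le d\le W$ and $K\ge8W$. For agent clocks and for link clocks, the $M$-periodic control sequence (\ref{design}) satisfies
\[
\gamma_{jM,d}(\varepsilon)\le\Gamma^j,\qquad j=1,2,\dots,
\]
with $\Gamma$ given by (\ref{Gamma}). If $\Gamma<1$, then on every graph in $\cls$ and for all offsets in $\{0,\dots,d\}$ the states converge to a common value. For link clocks this value is the initial average.
\end{theorem}

\begin{IEEEproof}
Use the coordinates of Lemma \ref{lem:form}. In round $k=0,\dots,2K+d$ the update matrix is $A(k-K-d)$. Since $f$ is even,
\[
\tilde A(t):=A(-d-t)=I-\sum_\theta f(t+\theta)H_{d-\theta}
\]
has the same form as $A$. The matrices $A(k)$ are symmetric, so the product over these rounds is
\[
A(K)\cdots A(0)\cdot A(-1)\cdots A(-K-d)=\big[A(0)\cdots A(K)\big]^\top\big[\tilde A(1-d)\cdots\tilde A(K)\big].
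\]
By Lemma \ref{lem:decay}, each bracket has norm at most $\sqrt\Gamma$.

The last $d$ rounds of the period use only gains $f(t)$ with $K<|t|\le K+d$. These lie in $(0,1/(2\beta)]$, so the corresponding matrices have norm at most one. Hence the product over one period has norm at most $\Gamma$, and periodicity gives the stated bound.

If $\Gamma<1$, then $D(x(k))$ decays geometrically. So do the increments $x(k+1)-x(k)$, whose norms are bounded by a constant times $D(x(k))$. Thus $x(k)$ converges to a multiple of $\vec1$. Under (\ref{link}) the average is invariant.
\end{IEEEproof}

Choosing $W$ and $K$, and combining with Theorem \ref{th:low}, gives the main result.

\begin{theorem}\label{th:main}
Let $\kappa\ge8$, $d\ge1$, $\ell\ge1$ and $\Lambda=\log\big(e+\frac{\kappa\ell}{\ell+d}\big)$. For agent clocks and for link clocks,
\[
\frac1{6000}\min\Big\{\kappa\ell,\sqrt{\kappa\ell(\ell+d)}\Big\}\ \le\ T^*(d,\ell)\ \le\ 400\min\Big\{\kappa\ell,\sqrt{\kappa\ell(\ell+d\Lambda)}\Big\}.
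\]
The upper bound is achieved either by the constant gain $1/\beta$ or by one period of (\ref{design}) with
\[
W=\lceil75(\ell+d\Lambda)\rceil,\qquad K=\lceil20\sqrt{\kappa\ell W}\rceil.
\]
\end{theorem}

\begin{IEEEproof}
The lower bound is Theorem \ref{th:low}. The constant gain $1/\beta$ is unaffected by offsets and contracts by $1-1/\kappa$ per round, so $T^*\le\lceil\kappa\ell\rceil\le2\kappa\ell$. Since $W\le76(\ell+d\Lambda)$, this proves the upper bound when $W>\kappa\ell$.

Let $W\le\kappa\ell$. Then $K\ge20W$ and $W\ge2d+1$, so Theorem \ref{th:design} applies. The first term of (\ref{Gamma}) is at most $e^{-2\ell}$. Since $W\ge\ell+d$ and $\Lambda\ge1$,
\[
K/W\le21\sqrt{\kappa\ell/W}\le21e^{\Lambda/2}\le e^{3.6\Lambda}.
\]
As $4(d+1)\le8d$, the second term of (\ref{Gamma}) is at most
\[
2\exp(28.8\,d\Lambda-30\ell-30\,d\Lambda)\le2e^{-30\ell}.
\]
Hence $\Gamma\le e^{-\ell}$. The period satisfies $M=2K+2d+1\le43\sqrt{\kappa\ell W}\le400\sqrt{\kappa\ell(\ell+d\Lambda)}$.
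\end{IEEEproof}

\begin{remark}
The two bounds differ by a factor $O(\sqrt\Lambda)$, and $\Lambda\le\log(e+\kappa)$. They have the same order when $d\Lambda=O(\ell)$ and when $d=\Omega(\kappa\ell)$. In the range between these, we have not determined whether $\Lambda$ is necessary. The numerical constants have not been optimized.
\end{remark}

\begin{remark}
For agent clocks, the error ratios measured by $(x^\top\cL x)^{1/2}$ and by $\|x-\bar x\vec1\|$ differ by a factor of at most $\sqrt\kappa$. Hence, for $\ell\ge\log\kappa$, the bounds of Theorem \ref{th:main} also hold for the Euclidean distance to the consensus line, with other absolute constants.
\end{remark}

\begin{remark}
Theorem \ref{th:design} bounds the error at the ends of the periods, for constant offsets and exact arithmetic. As with sorted Chebyshev gains \cite{LF,AGZ}, products over part of a period can be exponentially large. We make no claim about robustness to round-off or to offsets that change with time.
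\end{remark}

\section{Illustrative Examples}

\subsection{An offset of one round}

For $[\alpha,\beta]=[0.2,12.8]$, the optimal $3$-periodic sequence of \cite{YCZ} has the gains $1/11.956$, $1/6.5$ and $1/1.044$, and $\gamma_{3,0}\approx0.77$. Take two agents joined by a link of weight $6.4$, with offsets $0$ and $1$. Their difference is multiplied in round $k$ by $1-6.4(\varepsilon(k)+\varepsilon(k+1))$. For any order of the three gains, the factor per period is approximately
\[
(-0.520)(-6.115)(-5.666)\approx-18.0.
\]
So this fixed two-agent network diverges.

\subsection{Regimes of the optimal consensus time}

Table \ref{tab} lists consequences of Theorem \ref{th:main}. In particular, let $\ell=1$ and $d=\lceil\kappa^\nu\rceil$ with $0\le\nu\le1$ fixed. Then
\[
T^*(d,1)=\kappa^{(1+\nu)/2+o(1)}\qquad(\kappa\to\infty).
\]
For $\nu=\frac12$ the offsets are of the same order as an entire synchronous run. The optimal time is then $\kappa^{3/4+o(1)}$, against order $\kappa$ for the constant gain. For agent clocks, Theorem \ref{th:cheb} shows that a nonconstant Chebyshev sequence would need a period of order at least $\kappa\log\kappa$ in this case.

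\begin{table}[h]
\caption{Order of $T^*(d,\ell)$ for $\kappa\ge8$, $d\ge1$, $\ell\ge1$}\label{tab}
\centering
\begin{tabular}{c|c|c}
\hline
Range of $d$ & Lower bound & Upper bound\\
\hline\hline
$d\le\ell/\log\kappa$ & $\sqrt\kappa\,\ell$ & $\sqrt\kappa\,\ell$\\
\hline
$\ell/\log\kappa\le d\le\ell$ & $\sqrt\kappa\,\ell$ & $\sqrt{\kappa\ell d\log\kappa}$\\
\hline
$\ell\le d\le\kappa\ell$ & $\sqrt{\kappa\ell d}$ & $\sqrt{\kappa\ell d\log(e+\kappa\ell/d)}$\\
\hline
$d\ge\kappa\ell$ & $\kappa\ell$ & $\kappa\ell$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have quantified how much consensus by graph filtering depends on a common clock. With nonnegative gains and constant offsets of at most $d$ rounds, the optimal worst-case time for the reduction $e^{-\ell}$ is $\min\{\kappa\ell,\sqrt{\kappa\ell(\ell+d)}\}$, up to constants and a factor of at most $\sqrt{\log\kappa}$. The lower bound holds because offsets let one large gain act repeatedly. The upper bound comes from an analytic sweep of the gains, whose noncommuting product can be estimated in complex time.

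Three questions remain open here: whether the logarithm is necessary, whether negative gains can help, and how much of the acceleration survives when the intermediate states must stay bounded.

\end{document}
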